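# The Limits of FROCC: Tight Exponents over All Data-Independent Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** FROCC is a one-class classifier that evaluates $m$ random functions on $n$ training points. It covers each set of values by intervals, split at gaps of relative width above $\varepsilon$, and rejects a query if one of its values is uncovered. We determine how far it can be improved by changing the kernel, allowing any random function chosen independently of the data. The task is to reject each point at distance at least $\lambda>1$ from a training set of diameter at most 1, in dimension $\omega(\log n)$. For fixed $\lambda$, fixed $\kappa\in[0,1)$ and $\varepsilon=\Theta(n^{-\kappa})$, the optimal number of functions is $n^{\rho+o(1)}$, where

$$\rho=\frac{\big(\lambda^2\sqrt{1-\kappa}-\lambda^2+1\big)_+^2}{2\lambda^2-1}.$$

For constant $\varepsilon$ the dot product attains this exponent. For $\kappa>0$ it is attained by a random tessellation adapted to the scale of the data. No choice of $m$, $\varepsilon$ and data-independent kernel brings the worst-case model size below $n^{1/(2\lambda^2-1)-o(1)}$. The lower bounds rest on a sharp inequality for the growth of heat flow between two sets.

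## 1 Introduction

A one-class classifier sees only normal examples and must recognize points that do not belong with them. FROCC, due to Bhattacharya, Varambally, Bagchi and Bedathur [1], does this without optimization. It draws random directions $w$, records which intervals the values $K(w,x)$ of the training points occupy, and rejects a query that misses these intervals along some direction. Its parameters are the number of directions $m$, the separation parameter $\varepsilon$ and the kernel $K$.

For the dot product, [1] shows that the probability of accepting an outlier decays exponentially in $m$. The rate is governed by the fraction of directions that expose the outlier, and this fraction is left unevaluated. It can shrink polynomially in $n$, even when the outlier is farther from every training point than any two training points are from each other. Two remedies are built into the method: one can change the kernel, or decrease $\varepsilon$. We determine how much they can achieve together.

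A lower bound for all kernels cannot use linearity or smoothness. Our approach is to generate the training points by running a random walk for a short time from a hidden centre, and the outlier by running it for longer. The probability of rejection then becomes a quantity of heat, viewed as a function of time. It is small at the earlier time, because a few intervals that miss the sample carry little mass. We prove a sharp limit on how fast it can grow afterwards.

**Our contributions.** Fix $\lambda>1$ and let the dimension be $\omega(\log n)$. We require FROCC to reject, with probability at least $1/2$, each point at distance at least $\lambda$ from a training set of diameter at most 1. Kernels are arbitrary random functions independent of the data.

- We find the optimal exponent of $m$ for $\varepsilon=\Theta(n^{-\kappa})$ and every fixed $\kappa\in[0,1)$ (Theorem 13). In dimension at least $13\log^4 n$ the bounds match up to polylogarithmic factors.
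- We show that the worst-case model size is at least $n^{1/(2\lambda^2-1)-o(1)}$ for all $m$, $\varepsilon$ and $K$ (Theorem 8). The dot product with $\varepsilon=1$ attains this exponent.
- We show that for $0<\kappa<1$, in dimension greater than $n$, the dot product needs polynomially more directions than the best kernel (Proposition 14). The kernel that beats it uses the scale of the data. We do not claim that it is positive definite or fast to evaluate.
- We prove a heat flow inequality for all finite symmetric Markov chains in continuous time (Theorem 5). It also gives the optimal exponent for dimension-free Euclidean hash families under which far points collide more often than near ones (Corollary 6).

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the main statements and their proofs. Section 5 discusses what they imply for the parameters, and Section 6 concludes.

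## 2 Related Work

**One-class classification by random projections.** Ensembles of one-dimensional projections also underlie Loda [2] and kernel random projection depth [3]. The authors of [1] experiment with linear, RBF, polynomial and sigmoid kernels, all of which our lower bound covers. We know of no earlier lower bound on the number of directions FROCC needs that holds for arbitrary kernels.

**Furthest neighbours.** Indyk [4] and Pagh, Silvestri, Sivertsen and Skala [5] exploit the fact that a distant point is extreme along a Gaussian direction with inverse polynomial probability. Our upper bound for the dot product (Proposition 10) is a version of their calculation.

**Lower bounds for hashing.** Lower bounds for locality-sensitive hashing and filtering [6, 7, 8, 9] limit how fast a collision probability can *fall* with distance. We borrow from O'Donnell, Wu and Zhou [7] the use of the Hamming cube at two small noise rates. FROCC requires a limit on how fast such a probability can *rise*.

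The closest work is that of Aumüller, Christiani, Pagh and Silvestri [10] on distance-sensitive hashing. For two Euclidean distances in ratio $\gamma$, their lower bound from reverse small-set expansion gives the exponent $1/(2\gamma^2-1)$, while their construction approaches $1/\gamma^2$. Corollary 6 shows that the construction is optimal in the dimension-free setting. For FROCC we must also handle rejection regions that depend on the training set and have many pieces.

**Heat flow and Poisson constructions.** Sağlam [11] bounds the decay of heat measured between two nonnegative vectors, by comparing a conditioned walk with forward and backward walks. Our proof also uses both directions of time. The interpolation it uses is standard in semigroup theory [12] and in the Schrödinger problem [13]. The tessellation in Section 4.4 is the one underlying Smith's max-stable process [14] and the Poisson functional representation of Li and El Gamal [15], and it is related to the Gaussian filters of [8, 9]. Our contribution there is its analysis as a kernel for FROCC.

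## 3 FROCC with an Arbitrary Kernel

A training set is a list $S=(x_1,\dots,x_n)$ of points of $\mathbb R^d$, with repetitions allowed.

**Definition 1 (Kernel).** A *kernel* consists of a random element $w$ of some probability space and a jointly measurable real function $K(w,x)$, $x\in\mathbb R^d$. It may depend on all numerical parameters of the problem, but not on the training set or the query. The *dot product* is the kernel $\langle w,x\rangle$ with $w$ uniform on the unit sphere.

We call $w$ a direction even when it is not a vector.

**Definition 2 (FROCC, after [1]).** Let $f:\mathbb R^d\to\mathbb R$, let $\varepsilon\in(0,1]$, and let $v_1\le\dots\le v_n$ be the values of $f$ on $S$. Remove from $[v_1,v_n]$ every open interval $(v_i,v_{i+1})$ longer than $\varepsilon(v_n-v_1)$. We say that $f$ *rejects* $y$ if $f(y)$ lies in none of the remaining closed intervals.

FROCC$(S,m,\varepsilon,K)$ draws independent directions $w_1,\dots,w_m$ and rejects $y$ if some $f_j=K(w_j,\cdot)$ rejects it. If $f_j$ has $k_j$ intervals, the *model size* is $2\sum_j k_j$.

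Note that $1\le k_j\le\min\{n,2/\varepsilon\}$ and that training points are never rejected.

**Definition 3 (Detection).** A pair $(S,y)$ is *$\lambda$-separated* if $\|x_i-x_j\|\le1$ and $\|y-x_i\|\ge\lambda$ for all $i,j$. The triple $(m,\varepsilon,K)$ *detects $\lambda$-outliers* if, for every $\lambda$-separated pair, FROCC rejects $y$ with probability at least $1/2$. We write $m^*=m^*(n,d,\varepsilon,\lambda)$ for the least $m$ at which some kernel does so.

Detection is useful only if fresh normal points are accepted. A standard leave-one-out count will confirm this for our upper bounds.

**Fact 4.** *If the training points and the query are i.i.d., FROCC rejects the query with probability at most $4m/(\varepsilon n)$.*

*Proof.* Fix $f$ and sort all $n+1$ values. For $2\le i\le n$, the model trained without $v_i$ rejects it only if $v_{i+1}-v_{i-1}>\varepsilon(v_{n+1}-v_1)$. These differences sum to at most $2(v_{n+1}-v_1)$. Hence at most $2+2/\varepsilon$ points are rejected when left out. Exchangeability and a union bound over the directions finish the proof. ∎

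## 4 Theoretical Analysis

After fixing notation, we establish the following.

1. The heat flow between two sets grows at a limited rate.
2. This bounds $m$ and the model size from below for every kernel.
3. Two explicit kernels attain the resulting exponents.
4. The dot product does not attain them when $\varepsilon$ is polynomially small.

### 4.1 Terminology and notation

Logarithms are natural, $n$ is large, and implied constants may depend on the fixed parameters $\lambda$ and $\kappa$. We write $x_+=\max\{x,0\}$ and

$$N=\log n,\qquad c=\sqrt{2\lambda^2-1}.$$

For $\gamma\ge1$ and $\kappa\in[0,1]$, put

$$X=\frac{1+\sqrt{1-\kappa}}{\gamma},\qquad Y=\gamma\big(1-\sqrt{1-\kappa}\big),\qquad R(\gamma,\kappa)=\tfrac14(X-Y)_+^2 .$$

Then $XY=\kappa$, and the exponent in the abstract is $\rho=\rho(\lambda,\kappa)=R(c,\kappa)$. The function $R$ is locally Lipschitz on $[1,\infty)\times[0,1)$. We also have

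$$R(\gamma,\kappa)+\kappa\ge 1/\gamma^2. \tag{1}$$

Indeed, if $X\ge Y$ the left side equals $(X+Y)^2/4$, and $X+Y\ge2/\gamma$. Otherwise it equals $XY\ge X^2\ge1/\gamma^2$.

Let $\varphi$ denote the standard Gaussian density in any dimension, and let $\Psi(x)=\Pr\{G>x\}$ for a standard Gaussian variable $G$. We use the standard bounds

$$\frac{\varphi(x)}{1+x}\le\Psi(x)\le\tfrac12e^{-x^2/2}\qquad(x\ge0). \tag{2}$$

A *symmetric chain* on a finite set $\Omega$ is given by rates $q(x,y)=q(y,x)\ge0$. Its generator and semigroup are

$$\mathcal Lg(x)=\sum_yq(x,y)\big(g(y)-g(x)\big),\qquad P_s=e^{s\mathcal L}.$$

Give every state the same weight $\omega>0$, and write $\langle g,h\rangle=\omega\sum_xg(x)h(x)$ and $\|g\|_1=\omega\sum_x|g(x)|$. The matrices $P_s$ are symmetric and stochastic. For $s>0$, the entry $P_s(x,y)$ is positive exactly when $x$ and $y$ lie in the same connected component.

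The *cube walk* is the symmetric chain on $\{0,1\}^D$ that flips each coordinate at rate 1. After time $s$, the coordinates differ from their initial values independently, each with probability

$$\pi(s)=\tfrac12(1-e^{-2s})\in[s-s^2,\ s].$$

### 4.2 Heat flow between two sets grows slowly

We begin with a statement that does not involve classification.

**Theorem 5.** *Consider a symmetric chain and functions $a,b:\Omega\to[0,1]$ with $\|a\|_1\le A$ and $\|b\|_1\le B$. Let $F(s)=\langle b,P_sa\rangle$. Either $F$ vanishes identically, or $F>0$ on $(0,\infty)$ and*

$$s\longmapsto\sqrt s\left(\sqrt{\log\frac A{F(s)}}+\sqrt{\log\frac B{F(s)}}\right)$$

*is nondecreasing there.*

*Proof.* The dichotomy follows from the description of the positive entries of $P_s$. The logarithms are nonnegative because $F\le\min\{\|a\|_1,\|b\|_1\}$. Only ratios matter, so take $\omega=1$. We first show that

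$$sF'(s)\le F(s)\sqrt{\log\frac{\|a\|_1}{F(s)}\,\log\frac{\|b\|_1}{F(s)}}. \tag{3}$$

By continuity we may assume that $a$ and $b$ are strictly positive.

Fix $s>0$. For $0\le\tau\le s$, let $u=P_\tau a$ and $v=P_{s-\tau}b$. For a pair $e=\{x,y\}$, oriented arbitrarily, write

$$\delta u=u(y)-u(x),\qquad u_\theta=(1-\theta)u(x)+\theta u(y),$$

and likewise for $v$. For every $\tau$, symmetry gives

$$F'(s)=\langle v,\mathcal Lu\rangle=-\sum_eq(e)\,\delta u\,\delta v. \tag{4}$$

Let $\chi(r)=r\log r$ and $E(\tau)=\langle v,\chi(u)\rangle$. Since $\partial_\tau u=\mathcal Lu$ and $\partial_\tau v=-\mathcal Lv$,

$$-E'(\tau)=\sum_{x,y}q(x,y)\,v(x)\Big[\chi(u(y))-\chi(u(x))-\chi'(u(x))\big(u(y)-u(x)\big)\Big].$$

By Taylor's formula, the bracket equals $(\delta u)^2\int_0^1\frac{1-\theta}{u_\theta}\,d\theta$. For the reversed pair it equals $(\delta u)^2\int_0^1\frac{\theta}{u_\theta}\,d\theta$. Adding the two terms of each pair gives

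$$-E'(\tau)=\sum_eq(e)\,(\delta u)^2\int_0^1\frac{v_\theta}{u_\theta}\,d\theta .$$

We have $E(0)\le0$ because $a\le1$. Jensen's inequality with the probability weights $b(x)P_sa(x)/F(s)$ gives

$$-E(s)=\sum_xb(x)P_sa(x)\log\frac1{P_sa(x)}\le F(s)\log\frac{\|b\|_1}{F(s)}.$$

Therefore

$$\int_0^s\sum_eq(e)\int_0^1(\delta u)^2\,\frac{v_\theta}{u_\theta}\,d\theta\,d\tau\le F(s)\log\frac{\|b\|_1}{F(s)}.$$

Exchanging $a$ with $b$, and $\tau$ with $s-\tau$, gives

$$\int_0^s\sum_eq(e)\int_0^1(\delta v)^2\,\frac{u_\theta}{v_\theta}\,d\theta\,d\tau\le F(s)\log\frac{\|a\|_1}{F(s)}.$$

The geometric mean of the two integrands is $|\delta u\,\delta v|$. Integrating (4) over $\tau\in[0,s]$ and applying the Cauchy–Schwarz inequality proves (3).

Now suppose that $A>\|a\|_1$ and $B>\|b\|_1$. The remaining cases follow by taking limits. Put $\ell_A=\log(A/F)>0$, $\ell_B=\log(B/F)>0$ and $\Phi=\sqrt{\ell_A}+\sqrt{\ell_B}$. By (3),

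$$\Phi'=-\frac{F'}{2F}\cdot\frac{\Phi}{\sqrt{\ell_A\ell_B}}\ge-\frac{\Phi}{2s}.$$

This says that $(\sqrt s\,\Phi)'\ge0$. ∎

The case $A=B$ already has a consequence for hashing.

**Corollary 6.** *Let $\psi:[0,\infty)\to[0,1]$ be continuous. Suppose that for every $D$ there is a random pair of functions $(h_1,h_2)$ on $\mathbb R^D$ with $\Pr\{h_1(x)=h_2(y)\}=\psi(\|x-y\|)$ for all $x,y$. Then*

$$\psi(\gamma r)\le\psi(r)^{1/\gamma^2}\qquad\text{for all }r>0,\ \gamma\ge1 .$$

*Proof.* Put $t=D^{-1/2}$ and scale the cube $\{0,1\}^D$ by $r/\sqrt{Dt}$. Fix $(h_1,h_2)$. Take one copy of the cube walk for each hash value $j$ that occurs on the cube, with $\omega=2^{-D}$. Let $a(j,x)=\mathbf 1\{h_2(x)=j\}$ and $b(j,x)=\mathbf 1\{h_1(x)=j\}$.

Then $\|a\|_1=\|b\|_1=1$. Moreover $F(s)=\Pr\{h_1(z)=h_2(y_s)\}$, where $z$ is uniform and $y_s$ is the position at time $s$ of the walk started at $z$. Theorem 5 gives $F(\gamma^2t)\le F(t)^{1/\gamma^2}$. Averaging over $(h_1,h_2)$ and using concavity,

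$$\mathbb E\,\psi(\|z-y_{\gamma^2t}\|)\le\big(\mathbb E\,\psi(\|z-y_t\|)\big)^{1/\gamma^2}.$$

As $D\to\infty$, the two distances converge in probability to $\gamma r$ and $r$. ∎

The exponent is optimal, as the shifted buckets of [10] show. Take $h_1(x)=\lfloor\langle g,x\rangle+\theta\rfloor$, with $g$ standard Gaussian and $\theta$ uniform in $[0,1]$, and take $h_2=h_1+j$ for an integer $j$. Then $\psi(r)=\mathbb E(1-|rG-j|)_+$, so $\log(1/\psi(r))\sim j^2/(2r^2)$ as $j\to\infty$.

### 4.3 Lower bounds for every kernel

Fix $t>0$ and choose $z\in\{0,1\}^D$ uniformly. Given $z$, draw the training points $x_1,\dots,x_n$ independently from $\mu_z=P_t(z,\cdot)$, and independently draw a query $y_s$ from $P_s(z,\cdot)$. We first bound the power of a single function.

**Proposition 7.** *Fix any $f:\{0,1\}^D\to\mathbb R$ and any $\varepsilon$. Suppose that the expected number of intervals of $f$ is at most $n^\kappa$, where $\kappa\in[0,1]$. Then for every $\gamma\ge1$,*

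$$\Pr\{f\text{ rejects }y_{\gamma^2t}\}\le H\,n^{-R(\gamma,\kappa)},\qquad\text{where }H=5(D+1)N .$$

*Proof.* Sort the vertices of the cube by their value under $f$, breaking ties arbitrarily. For each $0\le i\le D$, cut this list into consecutive *blocks* of length $2^i$. Let $\mathcal J$ be the set of all blocks. Each vertex lies in $D+1$ blocks. Any run of consecutive vertices is the disjoint union of its maximal blocks, and there are at most two of these of each length.

If $f$ has $k$ intervals on $S$, the rejected vertices form at most $k+1\le2k$ runs. They are therefore the disjoint union of a family $\mathcal J(S)$ of at most $4(D+1)k$ blocks. None of these blocks contains a training point.

Let $\Omega=\mathcal J\times\{0,1\}^D$, with the cube walk acting on the second coordinate and $\omega=2^{-D}$. Define

$$a(J,x)=\mathbf 1\{x\in J\},\qquad b(J,z)=\Pr\{J\in\mathcal J(S)\mid z\}.$$

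Then

$$\|a\|_1=D+1\le H,\qquad \|b\|_1=\mathbb E|\mathcal J(S)|\le4(D+1)n^\kappa\le Hn^\kappa.$$

Since $S$ and $y_s$ are independent given $z$,

$$F(s)=\langle b,P_sa\rangle=\Pr\{f\text{ rejects }y_s\}.$$

We may assume that $F$ does not vanish identically.

At time $t$ we have $F(t)=\mathbb E\sum_{J\in\mathcal J(S)}\mu_z(J)$. Blocks with $\mu_z(J)\le N/n$ contribute at most $4(D+1)n^\kappa N/n$. Given $z$, any other block misses $S$ with probability at most $(1-N/n)^n\le1/n$. Since $\sum_J\mu_z(J)=D+1$, these blocks contribute at most $(D+1)/n$. Hence

$$F(t)\le Hn^{\kappa-1}.$$

Write $F(\gamma^2t)=Hn^{-u}$, where $u>0$ because $F\le 1<H$. Apply Theorem 5 with $A=H$ and $B=Hn^\kappa$ at the times $t$ and $\gamma^2t$. This gives

$$\Sigma:=\sqrt u+\sqrt{u+\kappa}\ \ge\ \frac{\sqrt{1-\kappa}+1}{\gamma}=X .$$

Finally, $2\sqrt u=\Sigma-\kappa/\Sigma\ge X-\kappa/X=X-Y$, so $u\ge R(\gamma,\kappa)$. ∎

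**Theorem 8.** *Fix $\lambda>1$, let $d/\log n\to\infty$, and suppose that $(m,\varepsilon,K)$ detects $\lambda$-outliers.*

1. *If $\varepsilon=\Theta(n^{-\kappa})$ for a fixed $\kappa\in[0,1)$, then $m\ge n^{\rho(\lambda,\kappa)-o(1)}$.*
2. *Whatever $\varepsilon$ is, some training set of diameter at most 1 has expected model size at least $n^{1/(2\lambda^2-1)-o(1)}$.*

*If $d\ge13\log^4n$, the factor $n^{-o(1)}$ in both bounds can be replaced by $\Omega(\log^{-5}n)$.*

*Proof.* Set

$$\eta=\max\Big\{\frac1N,\Big(\frac{13N}d\Big)^{1/3}\Big\},\qquad D=\Big\lceil\frac{12N}{\eta^3}\Big\rceil,\qquad t=\eta,\qquad\gamma^2=c^2(1+14\lambda^2\eta).$$

Then $\eta\to0$ and $\gamma=c+O(\eta)$. Also $D\le\min\{d,13N^4\}$, so $H=O(N^5)$. Take the random training set above and the query $y=y_{\gamma^2t}$.

*The pair is separated.* For $i\ne j$, the squared distance $\|x_i-x_j\|^2$ is binomial with parameters $D$ and $\pi(2t)$. Similarly, $\|y-x_i\|^2$ is binomial with parameters $D$ and $\pi(t+\gamma^2t)$. Both means are at least $D\eta$. Since $c^2\ge\lambda^2$, for small $\eta$ we have

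$$2\lambda^2\eta(1+7\lambda^2\eta)\le t+\gamma^2t\le4\lambda^2\eta .$$

By Chernoff's bound, a relative deviation of $\eta$ in a given direction has probability at most $e^{-\eta^3D/3}\le n^{-4}$. With probability at least $1-n^{-2}$, therefore, all $i,j$ satisfy

$$\|x_i-x_j\|^2\le r^2:=2\eta D(1+\eta),$$

$$\|y-x_i\|^2\ge2\lambda^2\eta D\,(1+7\lambda^2\eta)(1-4\lambda^2\eta)(1-\eta)\ge\lambda^2r^2 .$$

The last inequality holds for small $\eta$ because $3\lambda^2-1>1$.

Scale the cube by $1/r$ and place it in $\mathbb R^d$. The pair $(S,y)$ is then $\lambda$-separated with probability at least $1-n^{-2}$. So FROCC rejects $y$ with overall probability at least $1/4$.

*Part 1.* Each $f_j$ has at most $2/\varepsilon=n^{\kappa+O(1/N)}$ intervals. The functions are independent of $(z,S,y)$, so we may condition on them and apply Proposition 7 to each. Since $R$ is locally Lipschitz and $\eta\ge1/N$,

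$$\tfrac14\le mH\,n^{-\rho+O(\eta)}.$$

*Part 2.* Condition on the functions again, and let $\bar k_j\in[1,n]$ be the expected number of intervals of $f_j$. Apply Proposition 7 with $n^\kappa=\bar k_j$. By (1), $f_j$ rejects $y$ with probability at most $H\bar k_jn^{-1/\gamma^2}$. Summing over $j$ and averaging over the functions,

$$\tfrac14\le H\,n^{-1/c^2+O(\eta)}\ \mathbb E\sum_jk_j .$$

Let $M\ge2m$ be the largest expected model size among training sets of diameter at most 1 in the scaled cube. The other training sets have total probability at most $n^{-2}$, so

$$\mathbb E\sum_jk_j\le M/2+n^{-2}mn\le M.$$

Both parts now follow from $H=O(N^5)$ and $\eta\to0$. If $d\ge13N^4$, then $\eta=1/N$ and $n^{O(\eta)}=O(1)$, which gives the last assertion. ∎

### 4.4 Kernels that attain the bounds

We use two classical results.

- *Slepian's inequality* [16]. Let $Z$ and $Z'$ be centred Gaussian vectors with unit variances and $\mathbb EZ_iZ_j\ge\mathbb EZ'_iZ'_j$ for all $i,j$. Then $\Pr\{\max_iZ_i<\zeta\}\ge\Pr\{\max_iZ'_i<\zeta\}$ for every real $\zeta$.
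- *Jung's theorem* [17]. A subset of $\mathbb R^d$ of diameter at most 1 lies in a ball of radius $1/\sqrt2$.

**Lemma 9.** *Let $(S,y)$ be $\lambda$-separated, let $\nu_i=(x_i-y)/\|x_i-y\|$, and let $g$ be a standard Gaussian vector. For every real $\zeta$,*

$$\Pr\Big\{\max_i\langle g,\nu_i\rangle<\zeta\Big\}\ge\frac12\,\Psi\Big(\frac{\sqrt2}{c}\big(\sqrt N-\lambda\zeta\big)\Big).$$

*Proof.* We have

$$1\ge\|x_i-x_j\|^2\ge2\|x_i-y\|\,\|x_j-y\|\,\big(1-\langle\nu_i,\nu_j\rangle\big).$$

Thus $\langle\nu_i,\nu_j\rangle\ge1-1/(2\lambda^2)=c^2/(2\lambda^2)$. Apply Slepian's inequality with $Z_i'=(cG_0+G_i)/(\sqrt2\lambda)$, where $G_0,\dots,G_n$ are independent standard Gaussians. By (2), $\max_{i\ge1}G_i\le\sqrt{2N}$ with probability at least $1/2$. On this event it suffices that $cG_0<\sqrt2\lambda\zeta-\sqrt{2N}$. ∎

**Proposition 10.** *For fixed $\lambda>1$ and every $d$ and $\varepsilon$, the dot product detects $\lambda$-outliers with $m=O\big(n^{1/(2\lambda^2-1)}\sqrt{\log n}\big)$.*

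*Proof.* Write $w=g/\|g\|$. If $\langle g,\nu_i\rangle<0$ for all $i$, the projection of $y$ exceeds every training projection. By Lemma 9 with $\zeta=0$ and by (2), this has probability $\Omega(n^{-1/c^2}/\sqrt N)$. If each direction rejects with probability at least $p$, then $\lceil1/p\rceil$ directions reject with probability at least $1-1/e$. ∎

With $\varepsilon=1$ the model size is $2m$, so the exponent in part 2 of Theorem 8 is attained. To profit from small $\varepsilon$, we divide space into random cells and give each cell a random label.

**Definition 11 (Tessellation kernel).** Fix $\beta>0$. Let $w$ be a Poisson process of *sites* $(p,\xi)\in\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. Give each site an independent label, uniform in $[0,1]$. The *score* of a site at $x$ is

$$\tau_x(p,\xi)=\xi/\varphi(p-\beta x).$$

Let $K_\beta(w,x)$ be the label of the site with the least score at $x$, or 0 if there is no unique such site.

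For any base point $x$, the change of variables $(p,\xi)\mapsto(g,\tau_x)$ with $g=p-\beta x$ carries Lebesgue measure to $\varphi(g)\,dg\,d\tau_x$. In particular, the region $\{\tau_x\le L\}$ has volume $L$, and the least score at $x$ is almost surely attained by a unique site. In these coordinates the score at another point $x'$ is

$$\tau_{x'}=\tau_x\exp\Big(\tfrac12\beta^2\|x'-x\|^2-\beta\langle g,x'-x\rangle\Big). \tag{5}$$

**Proposition 12.** *Fix $\lambda>1$ and $\kappa\in(0,1)$, and let $\varepsilon=\Theta(n^{-\kappa})$. In every dimension, a tessellation kernel detects $\lambda$-outliers with $m\le n^{\rho(\lambda,\kappa)}\log^{O(1)}n$.*

*Proof.* Define $\kappa'$ by $n^{\kappa'}=1/(64N\varepsilon)$. Then $\kappa'=\kappa+O(\log N/N)$, which lies in $(0,1)$ for large $n$. Take

$$\beta=2\sqrt N\big(1-\sqrt{1-\kappa'}\big)=\Theta(\sqrt N).$$

Fix a $\lambda$-separated pair $(S,y)$, and consider two regions of the space of sites:

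$$U=\Big\{\min_i\tau_{x_i}\le2N\Big\},\qquad V=\{\tau_y\le1\}.$$

We write $|\cdot|$ for volume.

*Step 1: $U$ is small.* By Jung's theorem, choose $z$ within $1/\sqrt2$ of every $x_i$. Put $\sigma=\beta/\sqrt2$ and $h=\sqrt{2N(1-\kappa')}$. Then $\sigma+h=\sqrt{2N}$, and hence $\sigma^2/2+\sigma h=\kappa'N$.

Consider the region where $\tau_{x_i}\le2N$ and $\tau_z>2Nn^{\kappa'}$. It is empty if $z=x_i$. Otherwise, use (5) with base point $x_i$. Since $\beta\|z-x_i\|\le\sigma$, the component of $g$ in the direction of $x_i-z$ exceeds $h$ throughout this region. Its volume is therefore at most $2Ne^{-h^2/2}=2Nn^{\kappa'-1}$.

The set $U$ is covered by these $n$ regions together with $\{\tau_z\le2Nn^{\kappa'}\}$. Thus

$$|U|\le4Nn^{\kappa'}=\frac1{16\varepsilon}.$$

*Step 2: enough of $V$ lies outside $U$.* Use (5) with base point $y$, and put

$$\zeta=\frac{\beta\lambda}2-\frac{\log(4N)}{\beta\lambda}.$$

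Suppose that $\tau_y\in[\frac12,1]$ and $\max_i\langle g,\nu_i\rangle<\zeta$. Since $\|x_i-y\|\ge\lambda$, the exponent in (5) exceeds $\log(4N)$ for each $x_i$. Hence $\tau_{x_i}>2N$ for every $i$, and the site lies in $V\setminus U$.

By our choice of $\beta$,

$$\frac{\sqrt2}c\big(\sqrt N-\lambda\zeta\big)=\frac{\sqrt{2N}}c\big(\lambda^2\sqrt{1-\kappa}-\lambda^2+1\big)+O\Big(\frac{\log N}{\sqrt N}\Big)\le\sqrt{2\rho N}+O\Big(\frac{\log N}{\sqrt N}\Big).$$

Lemma 9 and (2) now give $|V\setminus U|\ge n^{-\rho}N^{-O(1)}$.

*Step 3: rejection.* Consider the following events.

- (i) Every $x_i$ has a site outside $V$ with score at most $2N$. Since $|V|=1$, this fails with probability at most $ne^{1-2N}=e/n$.
- (ii) The region $U\setminus V$ contains at most $1/(4\varepsilon)$ sites. By Step 1 and Markov's inequality, this fails with probability at most $1/4$.
- (iii) The region $V$ contains exactly one site, and that site is outside $U$. This has probability $|V\setminus U|/e$.

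Events (i) and (ii) depend only on the sites outside $V$, so they are jointly independent of (iii). For large $n$, all three hold with probability at least $|V\setminus U|/(2e)$.

When they hold, the training points take their labels from at most $1/(4\varepsilon)$ sites in $U$, and $y$ takes its label from a site outside $U$. With conditional probability at least $1/2$, the label of $y$ differs from every training label by more than $\varepsilon$. The training labels span a range of length at most 1, so $y$ is then rejected.

Each direction thus rejects $y$ with probability at least $n^{-\rho}N^{-O(1)}$. We finish as in Proposition 10. ∎

Theorem 8 and Propositions 10 and 12 together determine the trade-off between $m$ and $\varepsilon$.

**Theorem 13.** *Fix $\lambda>1$ and $\kappa\in[0,1)$. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon=\Theta(n^{-\kappa})$, and let $d/\log n\to\infty$. Then*

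$$m^*=n^{\rho+o(1)},\qquad\rho=\frac{\big(\lambda^2\sqrt{1-\kappa}-\lambda^2+1\big)_+^2}{2\lambda^2-1}.$$

*If $d\ge13\log^4n$, then $m^*$ is within a polylogarithmic factor of $n^\rho$.*

Since $\lambda^2\sqrt{1-\kappa}-\lambda^2+1\le\sqrt{1-\kappa}$, we have

$$\rho\le\frac{1-\kappa}{2\lambda^2-1}<1-\kappa, \tag{6}$$

and the first inequality is strict for $0<\kappa<1$. By Fact 4, the classifiers attaining Theorem 13 therefore reject a fresh normal point with probability $n^{-\Omega(1)}$, under any data distribution.

### 4.5 The dot product is not optimal for small $\varepsilon$

**Proposition 14.** *Fix $\lambda>1$ and $\kappa\in(0,1)$, and let $\varepsilon=\Theta(n^{-\kappa})$ and $d>n$. If the dot product detects $\lambda$-outliers, then $m\ge n^{(1-\kappa)/(2\lambda^2-1)-o(1)}$.*

By (6), this exceeds $m^*$ by a polynomial factor.

*Proof.* The points $x_i=e_i/\sqrt2$ and $y=c\,e_{n+1}/\sqrt2$ form a $\lambda$-separated pair. Up to a common positive factor, which does not affect rejection, their projections are $G_1,\dots,G_n$ and $cG_0$, where the $G_i$ are independent standard Gaussians.

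Fix $\delta\in(0,1-\kappa)$ and put $\zeta=\sqrt{2(1-\kappa-\delta)N}$. Cut the line into cells of length $\varepsilon/3$. Each cell meeting $[-\zeta-1,\zeta+1]$ has Gaussian measure at least $\frac\varepsilon3\varphi(\zeta+2)=n^{-1+\delta-o(1)}$. So, except with probability $n^{-\omega(1)}$, all these cells contain training values.

In that case the range has length at least 1, and every point of $[-\zeta,\zeta]$ lies between two training values at most $\varepsilon$ apart. All such points are accepted. One direction therefore rejects $y$ with probability at most

$$2\Psi(\zeta/c)+n^{-\omega(1)}\le 2n^{-(1-\kappa-\delta)/c^2}.$$

Take a union bound over the directions and let $\delta\to0$. ∎

## 5 Discussion of Results

**Sensitivity to $\varepsilon$.** The exponent $\rho$ decreases from $1/(2\lambda^2-1)$ at $\kappa=0$ to zero at $\kappa=(2\lambda^2-1)/\lambda^4$. From that point on, polylogarithmically many directions suffice. The table gives the exponents of $m$ for $\lambda=\sqrt2$ and $d>n$.

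| $\kappa$ | $0$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|---|
| Best kernel | 0.333 | 0.179 | 0.057 | 0 |
| Dot product (lower bound) | 0.333 | 0.250 | 0.167 | 0.083 |

By part 2 of Theorem 8, these savings in directions never reduce the exponent of the model size.

**Choice of kernel.** The proof of Theorem 8 conditions on all the functions, so it also applies when they are dependent or come from different kernels. Selecting the best of $Q$ fixed kernels after seeing the data weakens the lower bound on $m$ by at most a factor $Q$, since we can apply the bound to all $Qm$ functions.

**Scope.** Some restriction on how the kernel depends on the data is essential. A classifier that stores one training point and thresholds the distance to it rejects every outlier in Definition 3. Our bounds therefore measure the cost of drawing the functions before seeing the data. They do not apply to methods that centre or learn their features on the training set.

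## 6 Conclusion

We have determined the exponent of the number of directions that FROCC needs to reject a well-separated outlier, over all data-independent kernels and in dimension $\omega(\log n)$. For constant $\varepsilon$ the dot product has the best exponent. For polynomially small $\varepsilon$ a random tessellation has the best exponent, but no such kernel improves the exponent of the model size.

Two questions remain. One is whether a positive definite kernel that is fast to evaluate can attain Theorem 13 for $\kappa>0$. The other is how the exponent changes when the dimension is a constant multiple of $\log n$.
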